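# Exact Conditions on the Significance Levels for Convergence of the Stochastic Trust-Region Response-Surface Method (STRONG) Under Normal Noise

Claude

*Autonomous unpublished manuscript*

The stochastic trust-region response-surface method (STRONG) accepts a new solution only if it passes Welch's test at a level $\alpha_k$. Its convergence theory asks that the levels be summable, which suggests that smaller levels are always safe. We determine exactly which nonincreasing, vanishing sequences of levels guarantee convergence. We assume a smooth objective, normal noise whose unknown variance is bounded above and away from zero, consistent gradient estimates, and at least three replications per solution. The levels induce a hidden gain sequence $w_k$, which is of the order of a negative power of $\log(1/\alpha_k)$ when sample sizes grow geometrically. Suppose that the inner loop shrinks the trust region at every pass, as in the original analysis. Then the gradient vanishes almost surely along a subsequence, on every such problem, if and only if $\sum w_k=\infty$. It vanishes along the whole sequence if and only if also $\sum\alpha_k<\infty$. Summability is thus neither necessary nor sufficient for the conclusion of the published convergence theorem. If the region shrinks only after a failed ratio test, summability alone is necessary and sufficient for the whole sequence of gradients to vanish. We also prove convergence of the black-box method on nonquadratic surfaces, and show that the lower bound on the variance cannot simply be dropped.

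*Key words*: simulation optimization; trust region method; response surface methodology; Welch's test; gain sequence

## 1. Introduction

A simulation optimization algorithm must repeatedly decide whether an apparent improvement is real. Response surface methodology (Box and Wilson 1951) usually settles such questions with significance tests. An automated method performs infinitely many tests, so its designer must choose a whole sequence of significance levels.

STRONG (Chang et al. 2013) is such a method. Each iteration first simulates a candidate a small, fixed number of times. It compares the candidate with the current solution by a ratio test and by the test of Welch (1947) at level $\alpha_k$. If necessary, an inner loop tries shorter steps with larger samples. Chang et al. require $\sum\alpha_k<\infty$. Their Theorem 1 states that the gradient then vanishes along a subsequence with probability one (w.p.1), provided that infinitely many steps are accepted. They conjecture that it vanishes along the whole sequence. For black-box gradient estimates, their argument assumes a quadratic response surface.

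Chang and Wan (2009) and Chang (2015) extend STRONG to nonnormal responses. Most later methods do without the $t$ test. Chen et al. (2018) require estimates that are accurate with a fixed probability, and Rinaldi et al. (2024) work with a tail bound instead. Both use a bound on the noise, and the sequential test of Ding et al. (2025) uses its variance. Adaptive sampling methods (Shashaani et al. 2018, Ha et al. 2024) estimate the variance but impose a minimum sample size that grows with $k$. Zhou and Jiang (2026) handle the bias from reusing observations in a random search, with growing samples and a known noise scale. These works give sufficient conditions for convergence. They do not cover a method that starts every iteration with the same few replications and estimates the variance from them.

We ask which sequences of levels make STRONG converge, and in particular whether the levels can be too small. To our knowledge this question has not been studied. Under the assumptions of §§2 and 3, we obtain necessary and sufficient conditions.

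The mechanism is as follows. A stricter test needs more observations, and the inner loop supplies them only while shortening the step. The level therefore sets a step length $w_k$, which plays the role of the gain in stochastic approximation (Robbins and Monro 1951). If the gains are summable, the method can accept steps forever and still converge to a nonstationary point.

Our analysis differs from earlier ones in three respects. First, the conditions are exact. They refute the published theorem for the algorithm as described in §3, and they prove the conjectured stronger conclusion for every schedule for which it holds on our problem class. Second, we analyze the test actually used. Its true error probability can be as large as a power of $1/\log(1/\alpha_k)$, and one of its samples was selected by an earlier test, so the Borel–Cantelli lemma cannot be applied to the nominal levels. Third, we need no rate of convergence for the gradient estimates, which lets us treat the black-box method on nonquadratic surfaces.

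We state the problem in §2 and the algorithm in §3. Section 4 contains the convergence analysis, §5 the black-box case, §6 examples, and §7 conclusions. Proofs are in the appendix.

## 2. Problem Definition

Consider the problem of minimizing $g(x)=\mathrm E[G(x)]$ over $x\in\mathbb R^p$, where $G(x)$ is a simulation response.

**Assumption 1.** *The function $g$ is bounded below and twice differentiable. For some $\beta$, $\|\nabla g(x)\|\le\beta$ and $\|\nabla^2g(x)\|\le\beta$ for all $x$.*

**Assumption 2.** *Replications are independent, and $G(x)$ is normal with standard deviation $\sigma(x)$, where $0<\underline\sigma\le\sigma(x)\le\bar\sigma<\infty$.*

These are the conditions of Chang et al. (2013), except for the lower bound $\underline\sigma$, which we discuss in §6.2. The algorithm knows none of the constants.

## 3. The STRONG Algorithm

We follow the text of Chang et al. (2013); we have not consulted the pseudocode in its online supplement. We adopt two conventions: all iterations use the same sequence of sample sizes, and gradient observations are not carried between iterations.

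The parameters are $0<\eta_0<\eta_1<1$, $0<\gamma<1<\gamma_2$, a bound $\kappa$, an initial radius $\Delta_1$, a threshold $\tilde\Delta$, and sample sizes satisfying
$$n_0\ge3,\qquad n_{i+1}\ge An_i,\qquad A=\lceil\gamma^{-4}\rceil+1\ge3.\tag{1}$$
A *schedule* is a nonincreasing sequence $\alpha_k\in(0,1/2)$, $k\ge1$, that tends to zero.

### 3.1. Acceptance of a New Solution

Iteration $k$ starts with a center $x_k$, a radius $\Delta_k$, and $N_k$ stored observations at $x_k$, where $N_1=n_0$. It is in *stage I* if $\Delta_k>\tilde\Delta$ and in *stage II* otherwise. It consists of passes $i=0,1,\dots$ with radii $\Delta_{k,i}$, where $\Delta_{k,0}=\Delta_k$. Pass $(k,i)$ has three steps.

*Step* 1. Form a model with gradient estimate $\hat\nabla=\hat\nabla_{k,i}$. It is linear in stage I. In stage II it has a Hessian $\hat H$, computed from the data so far, with $\|\hat H\|\le\kappa$. The candidate $y$ is the Cauchy point, which minimizes the model along $-\hat\nabla$ within distance $\Delta_{k,i}$. The predicted reduction $r$ satisfies $r\ge\zeta$, where
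$$\zeta=\|\hat\nabla\|\Delta_{k,i}\ \text{ (stage I)},\qquad \zeta=\tfrac12\|\hat\nabla\|\min\{\|\hat\nabla\|/\|\hat H\|,\Delta_{k,i}\}\ \text{ (stage II)}.$$

*Step* 2. Extend the sample at $x_k$ to size $n_c=\max\{N_k,n_i\}$, and take $n_i$ observations at $y$. Let $\hat\delta$ be the sample mean at $x_k$ minus that at $y$. Let $s_1,s_2$ be the estimated standard errors of these two means, and put
$$S^2=s_1^2+s_2^2,\qquad df=S^4\Big[\frac{s_1^4}{n_c-1}+\frac{s_2^4}{n_i-1}\Big]^{-1}.$$

*Step* 3. Accept $y$ if it passes the ratio-comparison (RC) and sufficient-reduction (SR) tests,
$$\text{RC: }\ \hat\delta\ge\eta_0r,\qquad\qquad\text{SR: }\ \hat\delta>\eta_0^2\zeta+t_{\alpha_k}(df)\,S.$$
Here $t_\alpha(f)$ is the upper $\alpha$ quantile of Student's variable $T_f$. If $\hat\nabla=0$, the RC test counts as failed.

### 3.2. Updating the Trust Region

An accepted candidate ends the iteration and becomes $x_{k+1}$, together with its sample. Then $\Delta_{k+1}=\gamma_2\Delta_k$ if $i=0$ and $\hat\delta\ge\eta_1r$, and $\Delta_{k+1}=\Delta_k$ otherwise. A rejection in stage I ends the iteration with $x_{k+1}=x_k$ and $\Delta_{k+1}=\gamma\Delta_k$.

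A rejection in stage II leads to the next pass, and the passes $i\ge1$ form the *inner loop*. Chang et al. describe its radii in two different ways, and we treat both.

- **Rule S** (their §4, on which their convergence analysis rests): $\Delta_{k,i+1}=\gamma\Delta_{k,i}$.
- **Rule R** (their §3.3.3): $\Delta_{k,i+1}=\gamma\Delta_{k,i}$ if the RC test fails. Otherwise $\Delta_{k,i}\le\Delta_{k,i+1}\le\gamma_2\Delta_{k,i}$.

Under either rule, $\Delta_{k,i}\ge\gamma^i\Delta_{\min}$, where $\Delta_{\min}=\min\{\Delta_1,\gamma\tilde\Delta\}$. If the inner loop of iteration $k$ never ends, we set $x_j=x_k$ for $j>k$ and assign these $j$ to neither stage.

### 3.3. Gradient Estimates

**Assumption 3.** *The estimates $\hat\nabla_{k,0},\hat\nabla_{k,1},\dots$ are functions of $x_k$, $\Delta_k$, and random numbers that are independent of the other iterations and of the samples in Step 2. For each $\epsilon>0$,*
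$$\Pr\Big\{\sup_{j\ge i}\|\hat\nabla_{k,j}-\nabla g(x_k)\|>\epsilon\ \Big|\ x_k,\Delta_k\Big\}\to0\quad\text{as }i\to\infty,$$
*uniformly in $k$, $x_k$, and $\Delta_k\in[\Delta_{\min},\tilde\Delta]$.*

When gradient observations are accumulated and averaged over the passes, this follows from the uniform law of large numbers assumed by Chang et al. By a *problem* we mean a dimension, response, gradient estimator, and starting point satisfying Assumptions 1–3.

## 4. Convergence Analysis

Let $z_k$ be the upper $\alpha_k$ quantile of the standard normal distribution, so that $z_k^2\sim2\log(1/\alpha_k)$. In pass $i$ under Rule S, the attainable reduction is of order $\gamma^i$, while the SR test demands at least order $z_k/\sqrt{n_i}$. We therefore define the *gain sequence*
$$w_k=\gamma^{I_k},\qquad I_k=\min\{i\ge0:\gamma^i\sqrt{n_i}\ge z_k\}.\tag{2}$$
It depends only on the user's settings. If $n_i=n_0A^i$, then
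$$w_k\asymp\big(\log(1/\alpha_k)\big)^{-\theta},\qquad\theta=\frac{\log(1/\gamma)}{\log(A\gamma^2)}.\tag{3}$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on the iteration, the pass, or the horizon $K$. The first lemma compares $t$ distributions with different degrees of freedom.

**Lemma 1.** *Let $0<\alpha<1/2$, with upper normal quantile $z$.*

(a) *$t_\alpha(f)$ is nonincreasing in $f$, and $z\le t_\alpha(f)\le\min\{\sqrt f,\sqrt{2\log(1/\alpha)}\}\,\alpha^{-1/f}$.*

(b) *For $m\ge1$, $\Pr\{T_\nu>t_\alpha(m\nu)/\sqrt m\}\le\frac12(2\alpha)^{1/m}$.*

**Remark 1.** The SR test can be far from its nominal level, even with fresh samples and equal variances. Take equal means, unit variances, $\zeta=0$, sample sizes $\lceil z^2\rceil$ and $n_0$, and small $\alpha$. With probability at least $cz^{-3(n_0-1)/2}$, we have $1/(2z)\le s_1\le2/z$ and $s_2\le z^{-3/2}$. Then $df\ge cz^2$, so $t_\alpha(df)S\le C$ by Lemma 1(a). Because $\hat\delta$ is independent of $(s_1,s_2)$, the type I error is at least
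$$c\,\big(\log(1/\alpha)\big)^{-3(n_0-1)/4}.$$
This is not summable for $\alpha_k\asymp k^{-2}$. Inflated error rates with one very small sample were observed by Adusah and Brooks (2011); see also Zholud (2014) on the tails of Welch's statistic.

The next lemma is the counterpart of Lemma 4 of Chang et al.

**Lemma 2.** *Suppose that Assumptions 1–3 hold. Under either rule, w.p.1, every inner loop with $\nabla g(x_k)\ne0$ ends.*

To control false acceptances, we measure progress by a value that protects against unlucky samples. In iteration $k$, the *guarded value* of a point $x$ with $n$ observations and sample mean $\bar G$ is
$$\max\{g(x),\ \bar G-\sqrt{z_k/n}\}.$$
In a pass with candidate $y$, let $d$ be the guarded value of the center, after Step 2, minus $g(y)$. The *progress* $Y_k$ is $(\min\{d,\hat\delta\})^+$ in the accepted pass, and zero if no pass is accepted.

Lemma 3 is the central estimate. Despite Remark 1, only the nominal levels appear in it. The reason is that the excess error of the test is small relative to the standard error at the center, and that standard error was paid for by the reduction achieved when the center was accepted.

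**Lemma 3.** *Suppose that Assumptions 1–3 hold. Under either rule and for any schedule,*
$$\mathrm E\sum_{k\le K}\Big(Y_k+\frac{\mathbf 1\{k\text{ is in stage I}\}}{z_k}\Big)\le C\Big(1+\sum_{k\le K}\alpha_k\Big).$$

Away from stationary points, a stage II iteration typically makes progress of order at least $w_k$. This gives the following bound.

**Lemma 4.** *Suppose that Assumptions 1–3 hold. Under Rule S, for any schedule and $\epsilon>0$,*
$$\mathrm E\sum_{k\le K}w_k\mathbf 1\{k\text{ is in stage II},\ \|\nabla g(x_k)\|\ge\epsilon\}\le C_\epsilon\Big(1+\sum_{k\le K}\alpha_k\Big).$$

The next two lemmas describe what happens when the levels vanish too quickly or too slowly. The first applies to every problem.

**Lemma 5.** *Suppose that Assumptions 1–3 hold and $\sum w_k<\infty$. Under Rule S, for every $\rho>0$, the event $\sum_k\|x_{k+1}-x_k\|\le\rho$ has positive probability.*

**Lemma 6.** *Suppose that $\sum\alpha_k=\infty$. Let $p\ge2$, $g(x)=\sqrt{1+\|x\|^2}$, $\sigma\equiv1$, and $x_1\neq0$. Let $\hat\nabla_{k,i}$ average the first $m_i$ of a fresh sequence of independent $N(\nabla g(x_k),I)$ vectors, where $m_i\to\infty$. Under either rule, $\limsup\|\nabla g(x_k)\|>0$ w.p.1.*

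We can now state the main results.

**Theorem 1.** *Fix the parameters, sample sizes satisfying (1), and a schedule. Under Rule S:*

(a) *$\liminf_k\|\nabla g(x_k)\|=0$ w.p.1 on every problem satisfying Assumptions 1–3 if and only if $\sum w_k=\infty$.*

(b) *$\lim_k\|\nabla g(x_k)\|=0$ w.p.1 on every such problem if and only if $\sum w_k=\infty$ and $\sum\alpha_k<\infty$.*

*If $\sum w_k<\infty$, then on every such problem with $\nabla g(x_1)\ne0$, with positive probability, STRONG accepts infinitely many steps and converges to a nonstationary point.*

Rule R lets the sample grow while the radius stays fixed, and this removes the condition on the gains.

**Theorem 2.** *In the same setting under Rule R, $\lim_k\|\nabla g(x_k)\|=0$ w.p.1 on every problem satisfying Assumptions 1–3 if and only if $\sum\alpha_k<\infty$.*

## 5. Black-Box Estimation of the Gradient

Without gradient observations, STRONG fits a quadratic by least squares to all design points of the current iteration. The early designs are large, and on a nonquadratic surface they are biased. We show that their influence disappears.

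Let $\mathcal U$ be a finite design in the unit ball whose first and third moments vanish, with $\sum_{u\in\mathcal U}uu^T=a_0I$ and $a_0>0$. The usual central composite designs qualify. In stage II, pass $j$ runs $R_j\ge1$ fresh replicates of the design $x_k+\gamma^j\Delta_k\,\mathcal U$. As in Chang et al., the accumulated number of runs grows in each pass by a factor of at least $B=\lceil\gamma^{-2}\rceil+1$. Let $\hat\nabla_{k,i}$ be the vector of linear coefficients fitted to passes $0,\dots,i$. Stage I may use any estimate computed from fresh runs.

**Lemma 7.** *Under Assumptions 1 and 2, these estimates satisfy Assumption 3.*

Theorem 1 then gives the following result, which does not require $g$ to be quadratic.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Black-box STRONG under Rule S satisfies $\liminf\|\nabla g(x_k)\|=0$ w.p.1 if $\sum w_k=\infty$. If also $\sum\alpha_k<\infty$, then $\|\nabla g(x_k)\|\to0$ w.p.1.*

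## 6. Examples

### 6.1. Parameter Settings

Take $n_i=n_0A^i$. For $\gamma=1/2$, we have $A=17$ and $1/\theta\approx2.09$. For $\gamma=0.9$, we have $A=3$ and $1/\theta\approx8.43$. Table 1 follows from (3) and Theorem 1.

**Table 1. Guarantees under Rule S and Assumptions 1–3**

| Schedule $\alpha_k$ | Order of $w_k$ | Gradient vanishes along a subsequence | Gradient vanishes along the whole sequence |
|---|---|---|---|
| $1/(k+2)$ | $(\log k)^{-\theta}$ | Yes | No |
| $1/(k+1)^2$ | $(\log k)^{-\theta}$ | Yes | Yes |
| $0.5\times0.98^k$ | $k^{-\theta}$ | Yes | Yes |
| $\exp(-k^a)$, $0<a\le1/\theta$ | $k^{-a\theta}$ | Yes | Yes |
| $\exp(-k^a)$, $a>1/\theta$ | $k^{-a\theta}$ | No | No |

The third row is the schedule used in the experiments of Chang et al., so their conjecture holds for it on our problem class. The last row is summable and contradicts their Theorem 1. For instance, one may take $\gamma=1/2$, $\alpha_k=e^{-k^3}$, and the convex problem of Lemma 6.

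### 6.2. Vanishing Noise

If the noise can become arbitrarily small, the algorithm may accept steps based on poor gradient estimates forever and never reach the inner loop. The example below uses the fact that the radius has no upper bound.

**Proposition 1.** *Let $\gamma=1/2$, $\gamma_2=2$, $\Delta_1=2$, and $\tilde\Delta=1.2$. For every schedule there is a one-dimensional example that satisfies Assumptions 1–3, except that $\sigma$ is merely positive and bounded, and has the following property. With positive probability, under either rule, infinitely many steps are accepted and $|g'(x_k)|\ge2\pi$ for all $k$.*

## 7. Conclusions

Under Rule S, the significance levels of STRONG control both its errors and its step lengths. On our problem class, the whole sequence of gradients is guaranteed to vanish exactly when the levels are summable and the induced gains are not. The admissible range is wide and contains the default schedule. Under Rule R every summable schedule works, which is a reason to prefer that rule when gradient observations are available.

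The analysis has three limitations. First, it uses normality, monotone levels, and $n_0\ge3$. Second, it excludes noise that vanishes at the optimum. Third, it gives no rate in terms of simulation effort, so it does not rank the admissible schedules.

## Appendix. Proofs

### A.1. Preliminaries

"Large $k$" means beyond a deterministic index, unless we are arguing along a sample path. We often drop the subscript from $z_k$ and $\alpha_k$, and write $t=t_\alpha(df)$. Let $Q$ be the standard normal tail function. For large $k$, $e^{-z^2}\le\alpha\le\frac12e^{-z^2/2}$.

By (1), $n_i^{-1/2}\le\gamma^{2i}$, and $\gamma^i\sqrt{n_i}$ grows by a factor of at least $1/\gamma$ per pass. Hence
$$\gamma^i\sqrt{n_i}\le\gamma^{I_k-1-i}z\quad(i<I_k),\qquad\gamma^i\sqrt{n_i}\ge\gamma^{I_k-i}z\quad(i\ge I_k).\tag{4}$$
The sequence $w_k$ is nonincreasing and tends to zero. Taking $i=0$ in (4) gives $w_k\ge\gamma/z_k$ and $I_k=O(\log z_k)$ for large $k$.

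With $\nu=n_i-1$, the definition of $df$ and the Cauchy–Schwarz inequality give
$$\nu\le df\le\min\{n_c-1+\nu,\ \nu(1+s_1^2/s_2^2)^2\}.\tag{5}$$

**Streams.** Give each pass $(k,i)$, whether or not it is reached, an independent infinite stream of standard normal variables $\xi$. All observations at its candidate $y$, including later extensions, are $g(y)-\sigma(y)\xi$. The starting point uses stream $(0,0)$.

For $j\ge i$, let $Z_j^{k,i}$ be $\sqrt{n_j}$ times the mean of the first $n_j$ terms, and let $U_j^{k,i}$ be their sample standard deviation. These two variables are independent. With $\nu=n_j-1\ge2$, the Chernoff bound $(u^2e^{1-u^2})^{\nu/2}$ gives
$$\Pr\{U_j\le u\}\le eu^2,\qquad\Pr\{U_j\le u\}\le Cu^2/n_j\ \ (u\le\tfrac12),\qquad\Pr\{U_j>2\}\le e^{-\nu/2}.\tag{6}$$
Within pass $(k,i)$, we write $Z$ and $U$ for $Z_i^{k,i}$ and $U_i^{k,i}$.

Let $\mathcal F_k$ be generated by the data observed before iteration $k$. Let $\mathcal G_k\supseteq\mathcal F_k$ be generated by the entire streams and gradient random numbers of the earlier iterations.

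Let $\delta=g(x_k)-g(y)$, and let $e_1,e_2$ be the errors of the two sample means. Then $\hat\delta=\delta+e_1-e_2$. With $\tau=\sigma(y)/\sqrt{n_i}$, we have $s_2=\tau U$ and
$$d\ge\delta,\qquad d\ge\hat\delta-\sqrt{z/n_c}-\tau Z.\tag{7}$$

**Accurate passes.** Fix $\epsilon>0$. Call a pass *accurate* if $\|\hat\nabla-\nabla g(x_k)\|\le(1-\eta_0)\epsilon/4$. There are $c_\epsilon,\Delta_\epsilon>0$ such that an accurate stage II pass with $\|\nabla g(x_k)\|\ge\epsilon$ and radius $\Delta$ satisfies
$$\zeta\ge c_\epsilon\min\{1,\Delta\},\qquad\text{and}\qquad\delta\ge\eta_0r+c_\epsilon\Delta\ \text{ if }\Delta\le\Delta_\epsilon.\tag{8}$$
The first claim holds because $\|\hat\nabla\|\ge\epsilon/2$. For the second, the Cauchy step has length at least $\min\{\Delta,\|\hat\nabla\|/\kappa\}$, which equals $\Delta$ when $\Delta$ is small. Taylor's theorem then gives $\delta-\eta_0r\ge(1-\eta_0)\epsilon\Delta/4-(\beta+\kappa)\Delta^2/2$.

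**Stage I.** Let $J_k=\min\{j\ge0:\gamma^j\Delta_k\le\tilde\Delta\}$. A stage I rejection lowers $J_k$ by one. An acceptance in pass 0 raises it by at most $J^*=\lceil\log\gamma_2/\log(1/\gamma)\rceil$. Nothing else changes it.

### A.2. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The formula of Craig (1991) states that $2Q(x)=\mathrm E\exp(-x^2/(2\sin^2\Theta))$ for $x\ge0$, where $\Theta$ is uniform on $(0,\pi/2)$. Averaging over the chi-square denominator of $T_f$ gives
$$2\Pr\{T_f>x\}=\mathrm E\Big(1+\frac{x^2}{f\sin^2\Theta}\Big)^{-f/2}.$$
The right side decreases to $2Q(x)$ as $f$ increases. This proves the monotonicity and the lower bound. Since $\sin^2\Theta\le1$, we also get $t_\alpha(f)^2\le f(\alpha^{-2/f}-1)$. The upper bounds follow, using $e^x-1\le xe^x$.

By Jensen's inequality, $2\Pr\{T_{m\nu}>x\}\ge(2\Pr\{T_\nu>x/\sqrt m\})^m$, which gives (b). ∎

**Proof of Lemma 2.** Fix $k$ and $\epsilon$. Suppose that $\|\nabla g(x_k)\|\ge\epsilon$ and the loop never ends. By Assumption 3 and the Borel–Cantelli lemma, w.p.1 all late passes are accurate, and both of their streams satisfy $|Z_i|\le i$ and $U_i\le2$. Thus
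$$|e_1|+|e_2|+tS=O(i/\sqrt{n_i})=o(\gamma^i).$$
By (8), a late pass with radius at most $\Delta_\epsilon$ would be accepted. Hence all late radii exceed $\Delta_\epsilon$. This is impossible under Rule S. Under Rule R it forces the RC test to succeed infinitely often. At a late success,
$$\hat\delta-\eta_0^2\zeta\ge(\eta_0-\eta_0^2)c_\epsilon\min\{1,\Delta_\epsilon\}>tS,$$
so the candidate is accepted, a contradiction. ∎

### A.3. Proof of Lemma 3

Potentials that add an auxiliary term to the objective are standard in this area (Chen et al. 2018, Rinaldi et al. 2024). Ours uses the standard error at the center.

*Step* 1: *The potential.* Let $v_k$ be the guarded value of $x_k$ with its stored sample. Let $q_k$ be the estimated standard error of that sample plus $N_k^{-1/2}$. Put
$$V_k=v_k+(q_k+J_k)/z_k\ \ge\ \inf g.$$
All errors and standard errors up to iteration $k$ are bounded by the integrable variable
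$$\bar\sigma\sum_{l\le k}\sum_{i\le j}(|Z_j^{l,i}|+U_j^{l,i})/\sqrt{n_j}.$$
An accepted step raises $g$ by at most $|e_1|+|e_2|$. Hence $V_k$ and $Y_k$ are integrable.

Write $N=N_k$ and $q=q_k$, and let $e_0$ be the error of the stored mean. If $n_i>N$, the extended sample has error $(N/n_i)e_0+f_i$. Given $\mathcal F_k$, the variable $f_i$ is centered normal with variance at most $\bar\sigma^2/n_i$. We have $e_0\le v_k-g(x_k)+\sqrt{z/N}$ and $\sqrt{N/n_i}\le3^{-1/2}<0.6$. So in every pass the guarded value of the center is at most $v_k+F_k$, where $F_k=0$ in stage I and, in stage II,
$$F_k=\sum_{i:\,n_i>N}\big(f_i-0.4\sqrt{z/n_i}\big)^+,\qquad\mathrm E[F_k\mid\mathcal F_k]\le Ce^{-cz}q.\tag{9}$$

Suppose that pass $i$ is accepted, and put $\mu=\min\{d,\hat\delta\}$. Since $n_i\le n_c$ and $z_{k+1}\ge z_k$, both terms in the definition of $v_{k+1}$ are at most $v_k+F_k-\mu$. Define
$$a=\big(2+2(J^*+1)\sqrt{n_0}\big)\,(s_2+n_i^{-1/2})/z,\qquad\Lambda_k=(a-\mu)^+.$$
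Set $\Lambda_k=0$ if no pass is accepted. The constant in $a$ ensures that
$$\big(q_{k+1}+(J^*+1)\mathbf 1\{i=0\}\big)/z\le a/2.$$
Also, $a/2-\mu\le\Lambda_k-Y_k/2$. Let $h_k=1$ in stage I and $h_k=q_k$ in stage II. Then
$$V_{k+1}\le V_k+F_k+\Lambda_k-Y_k/2-h_k/z.\tag{10}$$
This also holds after a stage I rejection, because $J_k$ drops by one. If the inner loop never ends, we set all later $V_j$ equal to $v_k$ and all other later terms equal to zero, and (10) again holds.

We will show that, for large $k$,
$$\mathrm E[\Lambda_k\mid\mathcal F_k]\le C\alpha+Ch_kz^{-11/8}.\tag{11}$$
Then (9)–(11) give $\mathrm E[Y_k+h_k/z_k]\le2\,\mathrm E[V_k-V_{k+1}]+C\alpha_k$ for large $k$, and summing proves the lemma.

*Step* 2: *One pass.* Condition on everything observed before the candidate of pass $i$ is simulated, including the extension at the center. Then $t$ is a function of $U$, and $Z$ is independent of $U$. We have $a\le\tau\lambda(1+U)$ with $\lambda=C/z$. Put
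$$b=\sqrt{z/n_c}\,/\tau,\qquad X=tU-\lambda(1+U)-b.$$
Acceptance implies $\hat\delta>\tau tU$. By (7), it therefore implies $\Lambda_k\le\tau(Z^+-X)^+$. Since $\mathrm E(Z^+-x)^+\le2(1+x^-)Q(x)$ for all $x$, the contribution of pass $i$ to (11) is at most
$$Cn_i^{-1/2}\,\mathrm E\big[(1+X^-)Q(X)\big].\tag{12}$$
Because $t\ge z$, for large $k$ we have $X\ge tU/2-b-1$ and $X^-\le b+1$. Let $\nu=n_i-1$.

*Step* 3: *Passes with $q\sqrt{n_i}\le z^{-4}$.* Here $n_i<N$, so $s_1\le q$ and $b\le C/z$. With $x=tU\ge zU$, we have $X\ge x-(C/z)(1+x/z)$.

If $x>2z$, then $X\ge z$ and $Q(X)\le\alpha$. If $x\le2z$, then $X\ge x-C/z$. The normal hazard rate is at most $2z+1$ on $(-\infty,2z]$, so in this case $Q(X)\le CQ(x)$. In both cases,
$$Q(X)\le CQ(tU)+\alpha.$$

By (6), the event $s_2\le zq$ has probability at most $Cz^2q^2n_i$. Outside it, (5) gives $df\le m\nu$ with $m=(1+z^{-2})^2$, so $t\ge t_\alpha(m\nu)$. By Lemma 1(b) and $\alpha\ge e^{-z^2}$,
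$$\mathrm EQ\big(t_\alpha(m\nu)U\big)=\Pr\{T_\nu>t_\alpha(m\nu)\}\le(2\alpha)^{1-2/z^2}\le C\alpha.$$
Thus (12) is at most
$$C\alpha n_i^{-1/2}+Cz^2q^2\sqrt{n_i}.\tag{13}$$
The $n_i$ grow at least geometrically, so these passes contribute at most $C\alpha+Cqz^{-2}$ in total.

*Step* 4: *Passes with $q\sqrt{n_i}>z^{-4}$.* Now put $m=z^{3/2}$ and $t_*=t_\alpha(m\nu)$. Note that $b\le C\sqrt z$. We split the expectation in (12) according to the value of $df$.

On the event $df\le m\nu$, we have $t\ge t_*$. By Lemma 1(b),
$$Q(1)\Pr\{t_*U\le\sqrt m\}\le\Pr\{Z>t_*U/\sqrt m\}\le e^{-\sqrt z/2}.$$
If instead $t_*U>\sqrt m$, then $X\ge z^{3/4}/4$ and $Q(X)\le e^{-\sqrt z/2}$ for large $k$. This part of (12) is therefore at most
$$Cn_i^{-1/2}\sqrt z\,e^{-\sqrt z/2}.\tag{14}$$
The sum of $n_i^{-1/2}$ over these passes is at most $Cqz^4$, so (14) sums to at most $Cqz^{-2}$.

The event $df>m\nu$ can occur only if $n_c>(m-1)\nu$, by (5). Then $n_c=N$, $s_1\le q$, and $b\le C$. On this event, (5) also gives $s_2\le2qz^{-3/8}$, which has probability at most $Cq^2n_iz^{-3/4}$. Moreover, by (6),
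$$\mathrm EQ(X)\le\Pr\{zU/2<Z+C\}\le Cz^{-2}.$$
This part of (12) is therefore at most
$$C\min\{z^{-2}n_i^{-1/2},\ q^2z^{-3/4}n_i^{1/2}\}.\tag{15}$$
Use the first bound when $q\sqrt{n_i}>z^{-5/8}$ and the second otherwise. Both geometric sums are at most $Cqz^{-11/8}$.

This proves (11) in stage II. In stage I only pass 0 occurs, and whichever of (13)–(15) applies is at most $C\alpha+Cz^{-2}$. So (11) holds there too. ∎

### A.4. Proof of Lemma 4

*Step* 1: *Early passes.* This step is valid under both rules. For a constant $c_1>0$, call pass $(k,i)$ *degenerate* if
$$\underline\sigma zU<2\big(\sqrt z+\bar\sigma|Z|+c_1\gamma^i\sqrt{n_i}\big).$$
This event is independent of $\mathcal G_k$. Acceptance implies $\hat\delta>z\tau U$. So by (7), an accepted pass that is not degenerate has
$$Y_k\ge\hat\delta/2\ge c_1\gamma^i.\tag{16}$$

By (6), the probability $p_{k,i}$ of degeneracy is at most $C(1/z+c_1^2\gamma^{2i}n_i/z^2)$, with $C$ independent of $c_1$. By (4), we can fix $c_1$ so small that, for large $k$,
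$$\sum_{i<I_k}p_{k,i}\le\frac14,\qquad\sum_{i<I_k}\gamma^ip_{k,i}\le Cw_k,\qquad p_{k,0}\le\frac C{z_k}.\tag{17}$$

*Step* 2: *Regular streams.* As in Zhou and Jiang (2026), we bound all samples that might be selected. Call iteration $k$ *regular* if
$$|Z_j^{k,i}|\le2z_k+j\quad\text{and}\quad U_j^{k,i}\le2\qquad\text{for all }i\text{ and all }j\ge\max\{i,I_k\}.$$
Since $n_{I_k}/z_k^2\to\infty$, a union bound shows that iteration $k$ is irregular with probability at most $Ce^{-z_k^2}\le C\alpha_k$.

*Step* 3: *Progress.* Let $H_k$ be the event in the statement of the lemma. Let $E_k$ be the event that no pass $i<I_k$ is degenerate and all passes $i\ge I_k$ are accurate. By (17) and Assumption 3, $\Pr\{E_k\mid\mathcal G_k\}\ge1/2$ on $H_k$ for large $k$.

Suppose that $H_k\cap E_k$ occurs, that iteration $k$ is regular, and that $x_k$ was accepted in a regular iteration. Consider pass $i=I_k+\ell$, with $\ell$ fixed and $k$ large. The sequences $z_k$ and $I_k$ are nondecreasing, and $(2z+j)/\sqrt{n_j}$ decreases in $j$. So both errors are at most $3\bar\sigma z/\sqrt{n_i}$, and $S\le3\bar\sigma/\sqrt{n_i}$. Also $df\ge n_i-1\ge z^2$, so $t\le Cz$ by Lemma 1(a). By (4),
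$$|e_1|+|e_2|+tS\le Cz/\sqrt{n_i}\le C\gamma^\ell\gamma^i,$$
with $C$ independent of $\ell$. Fix $\ell$ so that $C\gamma^\ell<c_\epsilon\Delta_{\min}$.

For large $k$, all passes from $I_k$ onward have radius at most $\Delta_\epsilon$. By (8), pass $I_k+\ell$ is accepted if it is reached. If the accepted pass has $i<I_k$, then (16) gives $Y_k\ge c_1w_k$. Otherwise (7), (8), and the RC test give $\min\{d,\hat\delta\}\ge c\gamma^i\ge c\gamma^\ell w_k$. In both cases $Y_k\ge cw_k$.

*Step* 4: *Summation.* Each center undergoes at most one stage II iteration, and each iteration produces at most one center. Hence
$$\sum_{k\le K}w_k\mathbf 1\{H_k\cap E_k\}\le C+C\sum_{k\le K}Y_k+2\,\#\{k\le K:k\text{ is irregular}\}.$$
Take expectations and apply Lemma 3. ∎

### A.5. Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** Since $w_k\ge\gamma/z_k$ for large $k$, we have $\sum1/z_k<\infty$. Call stream $(k,i)$ *$z$-bounded* if $|Z_j^{k,i}|\le\sqrt z+\gamma^j\sqrt{n_j}$ for all $j\ge i$. Its error with $n_j$ observations is then at most $\bar\sigma(\sqrt{z/n_j}+\gamma^j)$, which decreases in $j$. All streams of a given iteration are $z$-bounded except with probability at most $Ce^{-z/2}$.

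Suppose that $\Delta_k\le\Delta_1$ and both streams used in pass $(k,i)$ are $z_k$-bounded. Then $\hat\delta\le C(\gamma^i+\sqrt{z_k/n_i})$. For a suitable constant $C_1$, the SR test therefore fails whenever
$$U_i^{k,i}\ge u_{k,i}:=C_1\big(z_k^{-1/2}+\gamma^i\sqrt{n_i}/z_k\big).$$
By (4), there is an $\ell$ such that $u_{k,i}\le1/2$ for large $k$ and all $i<I_k-\ell$. By (6),
$$\sum_{i<I_k-\ell}\Pr\{U_i^{k,i}<u_{k,i}\}\le C\sum_iu_{k,i}^2/n_i\le C/z_k.$$

Choose $K$ large, with $I_K>\ell$ and $\Delta_1\gamma^{-\ell}\sum_{k\ge K}w_k\le\rho/2$. Then choose $i_0\ge1$ with $K\Delta_1\gamma^{i_0}\le\rho/2$. Consider one event for each $k\ge0$:

- For $k=0$: stream $(0,0)$ is $z_K$-bounded.
- For $1\le k<K$: the streams with $i\ge i_0$ are $z_K$-bounded, and $Z_i^{k,i}\le-M$ for $i<i_0$. Here $M$ is so large that $\hat\delta<0$ in these early passes whenever $\Delta_k\le\Delta_1$ and the center's stream is $z_K$-bounded.
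- For $k\ge K$: all streams are $z_k$-bounded, and $U_i^{k,i}\ge u_{k,i}$ for $i<I_k-\ell$.

These events are independent. Each has positive probability if $K$ is large, and the probabilities of their complements are summable. So their intersection has positive probability.

On the intersection, induction shows that $\Delta_k\le\Delta_1$ and that the center's stream is $z_{\max\{k,K\}}$-bounded. It also shows that an accepted pass has $i\ge i_0$ if $k<K$, and $i\ge I_k-\ell$ if $k\ge K$. The total length of the steps is thus at most $\rho$. ∎

**Proof of Lemma 6.** Each gradient estimate has a conditional density, so w.p.1 it is not parallel to $x_k$. Hence $x_k\ne0$ for all $k$, and every inner loop ends by Lemma 2. Put $\nu=n_0-1$ and $L=2(J^*+1)$.

Let $A_k$ be the event that $|Z_j^{k,i}|\le M\sqrt{n_j}$ and $1/M\le U_j^{k,i}\le M$ for all $j\ge i\ge0$. By a union bound and dominated convergence, we can fix $M$ so that $\Pr\{A_k\}\ge1/2$.

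Let $B_k$ be the event that
$$U_0^{k,0}\le u:=\alpha_k^{1/\nu},\qquad Z_0^{k,0}\ge M',\qquad2\le\|\hat\nabla_{k,0}-\nabla g(x_k)\|\le3,$$
where $M'$ is a constant chosen below. Then $\Pr\{B_k\}\ge cu^\nu=c\alpha_k$.

Consider the indices with $z_k>2z_{k-L}$. Within a residue class modulo $L$, $z_k$ at least doubles from one such index to the next. They therefore contribute a finite amount to $\sum\alpha_k$.

The events $D_k=A_{k-L}\cap\dots\cap A_{k-1}\cap B_k$ are independent along each residue class modulo $L+1$. By the second Borel–Cantelli lemma, w.p.1, $D_k$ occurs for infinitely many $k$ with $z_k\le2z_{k-L}$.

Suppose that $\nabla g(x_k)\to0$ on such a path. Then $x_k\to0$, so the step lengths vanish. A stage I step is longer than $\tilde\Delta$, so eventually none is accepted. From some time on, therefore, $\Delta_k\le\gamma_2\tilde\Delta$, and any $L$ consecutive iterations contain two acceptances.

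Take a late $k$ at which $D_k$ occurs and $z_k\le2z_{k-L}$. Both streams in the test that accepted $x_k$ come from iterations $k-L,\dots,k-1$. The observed reduction in that test was thus at most $1+2M$. Since the test succeeded, the stored standard error satisfies $z_{k-L}s_1\le1+2M$. Also $s_1\ge1/(M\sqrt{N_k})$. So in pass $(k,0)$,
$$|e_1|\le M,\qquad s_1\le C/z,\qquad N_k\ge cz^2,\qquad s_2\le u.$$

We claim that $tS\le C$. If $S\le2u$, then $tS\le t_\alpha(\nu)S\le2\sqrt\nu$. Otherwise, use $1/df\le1/(N_k-1)+(u/S)^4/\nu$ and Lemma 1(a) to get
$$tS\le CzS\,u^{-(u/S)^4}.$$
For $2u<S\le\sqrt u$, this is at most $Czu^{7/16}$. For $S>\sqrt u$, it is at most $Cz(s_1+u)u^{-u^2}$. Both quantities are bounded, which proves the claim.

On $B_k$ we have $1\le\|\hat\nabla_{k,0}\|\le4$, so $r$, $\zeta$, and $|\delta|$ are bounded. None of these bounds depends on $M'$, whereas $\hat\delta\ge M'/\sqrt{n_0}-C$. For large $M'$, the candidate is therefore accepted. The step has length at least $\min\{\Delta_{\min},1/\kappa\}$, a contradiction. ∎

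### A.6. Proofs of Theorems 1 and 2

By (16), under either rule,
$$\mathbf 1\{(k,0)\text{ is accepted}\}\le Y_k/c_1+\mathbf 1\{(k,0)\text{ is degenerate}\}.\tag{18}$$
Combining this with (17) and Lemma 3 gives the following fact.

$(*)$ If $\sum\alpha_k<\infty$, then w.p.1 $\sum Y_k<\infty$ and only finitely many stage I steps are accepted.

**Proof of Theorem 1.** The last assertion follows from Lemma 5 with $\rho<\|\nabla g(x_1)\|/\beta$, together with Lemma 2. With Lemma 6, this proves necessity in both parts.

For sufficiency in (a), let $W_K=\sum_{k\le K}w_k\to\infty$. Since $\alpha_k=o(w_k)$, the right sides in Lemmas 3 and 4 are $o(W_K)$.

For every $K$, the number of stage I iterations up to $K$ is at most $J_1$ plus $J^*+1$ times the number of acceptances in pass 0 up to $K$. Because $w_k$ is nonincreasing, summation by parts gives the same inequality with weights $w_k$. By (17) and (18),
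$$\mathrm E\sum_{k\le K}w_k\mathbf 1\{k\text{ is in stage I}\}\le C+C\sum_{k\le K}\big(\mathrm EY_k+w_k/z_k\big)=o(W_K).$$
Together with Lemmas 2 and 4, this yields
$$\mathrm E\Big[W_K^{-1}\sum_{k\le K}w_k\mathbf 1\{\|\nabla g(x_k)\|\ge\epsilon\}\Big]\to0.$$
The quantity in brackets tends to one on the event $\liminf\|\nabla g(x_k)\|>\epsilon$. By Fatou's lemma, that event is null. This proves (a).

For sufficiency in (b), note that a stage II step accepted in pass $i$ has length at most $\tilde\Delta\gamma^i$. By (16),
$$\gamma^i\le w_k+Y_k/c_1+\sum_{j<I_k}\gamma^j\mathbf 1\{(k,j)\text{ is degenerate}\}.$$
By (17), Lemmas 3 and 4, and $(*)$,
$$\sum_k\|x_{k+1}-x_k\|\,\mathbf 1\{\|\nabla g(x_k)\|\ge\epsilon\}<\infty\quad\text{w.p.1}.$$
We finish with the classical crossing argument (Conn et al. 2000, Theorem 6.4.6). If $\limsup\|\nabla g(x_k)\|>2\epsilon$, then by (a) the gradient norm passes from above $2\epsilon$ to below $\epsilon$ infinitely often. Each passage adds at least $\epsilon/\beta$ to the last sum, a contradiction. ∎

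**Proof of Theorem 2.** Necessity is Lemma 6. Suppose that $\sum\alpha_k<\infty$, and fix $\epsilon>0$. Let $E_k'$ be the event that:

- no pass $i<I_k$ is degenerate;
- all passes $i\ge i_0$ are accurate;
- $|Z_j^{k,i}|\le j$ for all $j\ge i\ge i_0$.

Fix $i_0\ge2$ so large that $\Pr\{E_k'\mid\mathcal G_k\}\ge1/2$ for large $k$ in stage II, and that $2\bar\sigma i/\sqrt{n_i}\le c_\epsilon\Delta_{\min}\gamma^i$ for all $i\ge i_0$. Let $\mathcal K$ be the set of stage II iterations at which $\|\nabla g(x_k)\|\ge\epsilon$ and $E_k'$ occurs.

*First, as $k\to\infty$ in $\mathcal K$, the accepted pass $i$ tends to infinity and its radius tends to zero.* By $(*)$, $Y_k\to0$. If $i<I_k$, then (16) shows that $i\to\infty$ and $\hat\delta\to0$. If $i\ge I_k$, then (7) gives
$$\hat\delta\le Y_k+(\sqrt z+\bar\sigma i)/\sqrt{n_i}\to0.$$
In either case the pass is eventually accurate. Then $\eta_0c_\epsilon\min\{1,\Delta_{k,i}\}\le\hat\delta\to0$ by (8).

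*Second, $\mathcal K$ contains only finitely many pairs $k,k+1$.* For a late pair, $x_{k+1}$ comes from a pass with index at least $i_0$. So in each pass $i\ge i_0$ of iteration $k+1$,
$$|e_1|+|e_2|\le2\bar\sigma i/\sqrt{n_i}\le c_\epsilon\Delta_{k+1,i}.$$
By (8), the RC test succeeds in such a pass whenever the radius is at most $\Delta_\epsilon$. Under Rule R, the radius therefore never falls below $\min\{\gamma^{i_0}\Delta_{\min},\gamma\Delta_\epsilon\}$. For late pairs, this contradicts the first claim.

Now suppose that $\|\nabla g(x_k)\|\ge2\epsilon$ infinitely often. By $(*)$ and Lemma 2, this happens at infinitely many stage II iterations. By Lévy's conditional Borel–Cantelli lemma, infinitely many of them lie in $\mathcal K$. For each late one, the first claim shows that iteration $k+1$ is in stage II and has $\|\nabla g(x_{k+1})\|\ge\epsilon$. A second application of Lévy's lemma gives infinitely many pairs in $\mathcal K$, a contradiction. ∎

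### A.7. Proofs of Lemma 7 and Proposition 1

**Proof of Lemma 7.** The linear columns of the pooled design are orthogonal to each other, to the constant, and to the second-order columns. Put $\Omega_i=\sum_{j\le i}R_j\gamma^{2j}$. Whether or not the responses are centered,
$$\hat\nabla_{k,i}=\frac1{a_0\Delta_k\Omega_i}\sum_{j\le i}\ \sum_{\text{runs of pass }j}\gamma^ju\,G(x_k+\gamma^j\Delta_ku).$$
We have $\Omega_i\ge c(B\gamma^2)^i$, and $B\gamma^2>1$.

By Taylor's theorem, the bias is at most $C\Omega_i^{-1}\sum_{j\le i}R_j\gamma^{3j}$. This is a multiple of a weighted average of the $\gamma^j$ whose total weight diverges, so it tends to zero. The total variance is at most $C/\Omega_i$, which is summable in $i$. Both bounds are uniform in $x_k$ and $\Delta_k\in[\Delta_{\min},\tilde\Delta]$. Chebyshev's inequality and a union bound complete the proof. ∎

**Proof of Proposition 1.** Let $h$ be smooth, with $h$, $h'$, and $h''$ bounded, and $h(x)=1/x$ for $x\ge1$. Put $g(x)=h(x)-\sin2\pi x$ and $x_1=2$. A gradient observation is
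$$h'(x)/3+\big(g'(x)-h'(x)/3\big)\,\omega/p_0,\qquad\omega\sim\text{Bernoulli}(p_0).$$
It is unbiased and bounded, so its running averages satisfy Assumption 3. Call an iteration *quiet* if all $\omega$ in its pass 0 vanish. Choose $p_0$ so that this has probability $3/4$.

Let $M_k$ be the number of quiet iterations before $k$ minus the number of others. This random walk has drift $1/2$. So with positive probability, $M_k\ge(k-1)/4$ for all $k\ge1$, and also $|Z_0^{k,0}|\le k+2$ and $U_0^{k,0}\le k+2$ for all $k\ge0$. We work on this event.

Choose $\sigma$ positive, bounded, nonincreasing, and so small that
$$2(k+2)\big(1+t_{\alpha_k}(n_0-1)\big)\sigma(x)\le\frac{1-\eta_1}{3x^2}\qquad\text{whenever }x\ge2\text{ and }k\le1+4\log_2x.$$
We show by induction that $x_k\ge2$ is an integer and that $\Delta_k$ is a power of two with $2^{1+M_k}\le\Delta_k\le2x_k$.

These properties imply that iteration $k$ is in stage I and that $k\le1+4\log_2x_k$. The gradient estimate is negative, so the candidate is $x_k+\Delta_k$. If the iteration is not quiet, every outcome of the tests preserves the properties. If it is quiet, then
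$$r=\zeta=\frac{\Delta_k}{3x_k^2}\le\frac{\Delta_k}{x_k(x_k+\Delta_k)}=\delta,\qquad|e_1|+|e_2|+tS\le(1-\eta_1)r.$$
Hence $\hat\delta-tS\ge\eta_1r$. The step is accepted and the radius doubles, which again preserves the properties.

There are infinitely many quiet iterations, and $g'(x_k)=-2\pi-x_k^{-2}$ for all $k$. ∎
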